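# The Exact Price of the Gaussian Confidence Ellipsoid under Finite Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Gaussian data, the sample mean is optimally accurate in all directions at once. We determine, with the exact leading constant, how much of this guarantee survives when the covariance $\Sigma$ is unknown and only assumed to be finite. Write $L=\log(1/\delta)$. Whenever $L/\log(2d)\to\infty$, $L/n\to0$ and $\limsup K_dL/n<1$, the minimax $(1-\delta)$-confidence radius in the Mahalanobis norm satisfies

$$\mathcal R^2=(1+o(1))\,\frac{K_dL}{n-K_dL}.$$

Here $K_d$ is the best constant in an inequality between the arithmetic, geometric and harmonic means of $d+1$ numbers. The dimension may be fixed or growing. We prove that $2=K_1<K_2<\cdots$ and $K_d\sim d/\log d$, so the Gaussian constant is attainable only on the line. As $d\to\infty$, the optimal radius is attained by an affine-equivariant trimmed mean computed in $O(n^3)$ operations. We also show that an estimator with the Gaussian constant in the Euclidean norm cannot be sub-Gaussian, with any constant, in a single prescribed coordinate.

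## 1 INTRODUCTION

Heavy tails do not change the order of magnitude of the Euclidean error with which a mean can be estimated [13]. A recent manuscript [1] shows that in fixed dimension they do not change the leading constant either. It attains the radius $(1+o(1))\sqrt{2\|\Sigma\|_{\rm op}\log(1/\delta)/n}$ without knowledge of $\Sigma$.

The Gaussian sample mean does more than this. It estimates every linear functional at the scale of that functional's own standard deviation, whatever coordinates or norm the user later adopts. This suggests the following question: *under finite covariance alone, can one estimate match the entire Gaussian confidence ellipsoid, and if not, by exactly how much must the ellipsoid be enlarged?*

Let $X_1,\dots,X_n$ be independent copies of a random vector $X\in\mathbb R^d$ with mean $\mu$ and covariance $\Sigma\succeq0$. Put $L=\log(1/\delta)$ and

$$\|x\|_\Sigma:=\inf\Big\{r\ge0:\ |\langle u,x\rangle|\le r\sqrt{u^\top\Sigma u}\ \text{ for all }u\in\mathbb R^d\Big\}.$$

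This equals $\|\Sigma^{-1/2}x\|$ when $\Sigma$ is invertible. Let $\mathcal R(n,d,\delta)$ be the infimum of all $r$ for which some Borel estimator, allowed to depend on $\delta$, satisfies

$$\mathbb P\{\|\hat\mu-\mu\|_\Sigma>r\}\le\delta$$

for every distribution with finite covariance. For Gaussian data, fixed $d$ and $L\to\infty$, the sample mean has squared radius $(2+o(1))L/n$.

The constant $2$ is attainable in any one direction [12]. The difficulty is that the estimates of $\mathbb EY$, $\mathbb EZ$ and $\mathbb E(Y+Z)$ must add up. Observations that have to be discarded because they may be extreme in one direction can be typical in another, where discarding them creates bias. We compute the exact cost of this conflict.

### 1.1 Main results

Let $\Delta_d$ be the set of probability vectors $\gamma=(\gamma_0,\dots,\gamma_d)$. For $p\in(0,\infty)^{d+1}$, the three weighted means are

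$$A_\gamma(p)=\sum_j\gamma_jp_j,\qquad G_\gamma(p)=\prod_jp_j^{\gamma_j},\qquad H_\gamma(p)=\Big(\sum_j\gamma_j/p_j\Big)^{-1}.$$

Define $K_d$ as the least $K$ such that for every $\gamma\in\Delta_d$ there is $\beta\in\Delta_d$ with

$$A_\gamma(p)-H_\gamma(p)\le K\,[A_\beta(p)-G_\beta(p)]\qquad\text{for all }p\in(0,\infty)^{d+1}.\tag{1}$$

**Theorem 1 (Exact minimax radius).** *Let $(n,d,\delta)$ run through any sequence with*

$$\frac{L}{\log(2d)}\to\infty,\qquad \frac Ln\to0,\qquad\limsup\frac{K_dL}{n}<1.$$

*Then*

$$\mathcal R(n,d,\delta)^2=(1+o(1))\,\frac{K_dL}{n-K_dL}.$$

*The upper bound is attained by affine-equivariant estimators.*

**Theorem 2 (Size of the constant).** *We have $2=K_1<K_2<K_3<\cdots$, with $K_2>2.23$ and $K_d\le d+1$. As $d\to\infty$,*

$$K_d=\frac{d}{\log d}\left[1+O\left(\frac{\log\log d}{\log d}\right)\right].$$

The Gaussian ellipsoid must therefore be enlarged by exactly $\sqrt{K_d/2}$ in fixed dimension. The full price is already paid if accuracy is required only for the $d$ coordinates and their sum (Proposition 5.2). When $d\to\infty$ and $L/\log d\to\infty$, the sample size needed for a fixed accuracy $r$ is

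$$(1+o(1))\,\big(1+r^{-2}\big)\,\frac{d\log(1/\delta)}{\log d}.$$

Theorem 1 also gives the best Euclidean guarantee $\|\hat\mu-\mu\|\le r\|\Sigma\|_{\rm op}^{1/2}$ available to affine-equivariant estimators. Indeed, the Mahalanobis guarantee implies the Euclidean one. For the converse, apply the Euclidean guarantee to $(\Sigma+tI)^{-1/2}X$ and let $t\downarrow0$.

In large dimension, the optimal constant is reached by a simple algorithm.

**Theorem 3 (Polynomial-time estimator).** *There is a universal constant $C$ such that the following holds. For $d\ge1$ and $0<\delta\le1/2$, put*

$$k=\lceil\log(2d)\rceil,\quad \lambda=\max\Big\{1,\log\frac d{k^5}\Big\},\quad q=\Big\lceil\frac{L+\log d}{\lambda}\Big\rceil,\quad \ell=d+1+\Big\lfloor\frac{d+1}{k}\Big\rfloor,$$

*and suppose that $m:=q\ell<n$. Algorithm 1 is affine-equivariant and uses $O(n^3)$ arithmetic operations and comparisons. For every distribution with finite covariance, its output satisfies, with probability at least $1-\delta$,*

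$$\|\hat\mu-\mu\|_\Sigma\le\sqrt{\frac m{n-m}}+C\Big(\frac1{\sqrt q}+\frac1k\Big)\frac{\sqrt{nm}}{n-m}.$$

Here $m=O(d+dL/\log(2d))$ for all $d$ and $\delta$. If $d\to\infty$ and $L/\log d\to\infty$, then $m\sim dL/\log d$.

Our last result shows that Euclidean sharpness carries a cost of its own.

**Theorem 4 (Euclidean sharpness excludes coordinate accuracy).** *Fix $d\ge2$, $\varepsilon\ge0$ and $B\ge100$, and let $L\to\infty$ with $L/n\to0$. Suppose that a sequence of estimators satisfies each of*

$$\|\hat\mu-\mu\|^2\le(2+\varepsilon+o(1))\,\|\Sigma\|_{\rm op}\frac Ln,\qquad |\hat\mu_2-\mu_2|^2\le B\,\Sigma_{22}\frac Ln$$

*with probability at least $1-\delta$, uniformly over distributions with finite covariance. Then $\varepsilon\ge1/(5\log B)$.*

In particular, no estimator with the guarantee of [1] satisfies the second inequality for any fixed $B$.

### 1.2 Related work

On the line, Catoni [5] obtained the Gaussian constant with known variance, and Lee and Valiant [12] obtained it with unknown variance. Van Parys and Zwart [18] study optimal scalar estimators through convex analysis. For the Euclidean norm, Lugosi and Mendelson [13] found the optimal order. Gupta, Hopkins and Price [9] improved on the Jung factor in the leading constant, and [1] removed it in fixed dimension.

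We take two things from [1]. One is the plan of combining a relative entropy neighborhood with Helly's theorem. The other is the calibration quoted as Lemma 3.1. The Chernoff inequality of [1] replaces each covariance by a multiple of the identity, so it does not control ellipsoids of different shapes.

The closest work on our problem is by Chen and Cherapanamjeri [6]. For $n\gtrsim dL$ and $L\gtrsim\log(2d)$, they prove

$$\frac{dL}{n\log d}\ \lesssim\ \mathcal R^2\ \lesssim\ \frac{dL}{n}.$$

Their estimator is a high-dimensional median whose existence also follows from Helly's theorem. Proposition 5.3 sharpens their lower bound and follows their idea of confusing laws with very different covariances. Theorems 1–3 close their logarithmic gap and identify the constant in every dimension.

Better directional or Mahalanobis guarantees are known under assumptions beyond finite covariance [4, 7, 15].

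Algorithm 1 is related to ellipsoidal trimming [17] and to outlier removal by leverage scores [4, 8]. Its layers are volumetric spanners [10], found by an exchange method of the kind analyzed in [2]. The final concentration step follows the usual analysis of trimmed means [14].

### 1.3 Construction outline

Consider $d+1$ laws with densities $p_0,\dots,p_d$. The integrals of their geometric means define the multivariate Chernoff divergence, which governs whether one sample can be plausible under all of them.

Our main observation is that the integrals of their *harmonic* means govern whether their ellipsoids meet. If $\int H_\gamma\ge1/(1+r^2)$ for every $\gamma$, then the ellipsoids of radius $r$ have a common point. If this fails for some $\gamma$, the sample space can be mapped into $\mathbb R^d$ so that they have none. Arithmetic means integrate to one, so the statistical problem reduces to (1).

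Section 2 gives two equivalent forms of (1). Sections 3 and 4 prove the upper bounds in fixed and growing dimension. Section 5 proves the lower bounds and Theorem 1. Theorems 2 and 4 are proved in the appendices.

## 2 ARITHMETIC, GEOMETRIC AND HARMONIC MEANS

Put $\psi(t)=t-1-\log t\ge0$ and

$$F_\gamma(p):=A_\gamma(p)-H_\gamma(p)=\min_{h\in\mathbb R}\sum_j\gamma_j\frac{(p_j-h)^2}{p_j}.\tag{2}$$

The identity holds because the sum equals $A_\gamma-2h+h^2/H_\gamma$. Call $b\in[0,\infty)^{d+1}$ *admissible* for $\gamma$ if

$$F_\gamma(p)\le\sum_jb_j\psi(p_j)\qquad\text{for all }p\in(0,\infty)^{d+1}.\tag{3}$$

Let $\kappa(\gamma)$ be the infimum of $\sum_jb_j$ over admissible vectors.

**Lemma 2.1 (Entropy form).** *We have $K_d=\sup_\gamma\kappa(\gamma)$ and $2\le K_d\le d+1$. Every $\gamma$ has an admissible $b$ with $\sum_jb_j\le K_d$ and $b_j\ge\gamma_j$ for all $j$.*

*Proof.* Let $p_-$ and $p_+$ be the smallest and largest coordinates of $p$, and take $h=\sqrt{p_-p_+}$ in (2). Convexity of $t\mapsto(t-h)^2/t$ gives the Shisha–Mond bound [16]

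$$F_\gamma(p)\le(\sqrt{p_+}-\sqrt{p_-})^2=\psi(p_+)+\psi(p_-)-2\psi(h).$$

Thus $(1,\dots,1)$ is admissible and $\kappa(\gamma)\le d+1$. The admissible set is closed, so the infimum is attained.

Next,

$$\sum_j\beta_j\psi(p_j)=A_\beta-1-\log G_\beta\ge A_\beta-G_\beta,$$

with equality when $G_\beta=1$. Both sides of (1) are homogeneous of degree one. Hence (1) holds exactly when $K\beta$ is admissible, and $K_d=\sup_\gamma\kappa(\gamma)$.

For $\gamma=(\frac12,\frac12,0,\dots,0)$ and $p=(1+x,1-x,1,\dots,1)$, inequality (3) reads $x^2\le(b_0+b_1)x^2/2+O(|x|^3)$. Thus $\kappa(\gamma)\ge2$.

Finally, if $\gamma$ is a vertex of $\Delta_d$, then $F_\gamma=0$ and we take $b=\gamma$. Otherwise, take a minimizing $b$ and let one $p_j\to\infty$ in (3). Since $H_\gamma$ stays bounded, we get $\gamma_j\le b_j$. $\square$

**Lemma 2.2 (Dual form).** *If $0<K<K_d$, there exist $\gamma\in\Delta_d$, points $p(1),\dots,p(M)\in(0,\infty)^{d+1}$ and weights $w_1,\dots,w_M>0$ such that*

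$$\sum_{a=1}^Mw_a\,\psi(p_j(a))\le1\quad(0\le j\le d),\qquad\sum_{a=1}^Mw_a\,F_\gamma(p(a))>K.$$

*Proof.* Choose $\gamma$ with $\kappa(\gamma)>K$. As $p$ varies, the relatively open sets $\{\beta:F_\gamma(p)>K\sum_j\beta_j\psi(p_j)\}$ cover $\Delta_d$. Take a finite subcover, indexed by $p(1),\dots,p(M)$. The minimax theorem for finite games gives a probability vector $w$ with

$$\sum_aw_aF_\gamma(p(a))>K\max_j\sum_aw_a\psi(p_j(a)).$$

The maximum is positive, since otherwise the left side would vanish too. Divide $w$ by this maximum and discard the zero weights. $\square$

## 3 THE ESTIMATOR IN FIXED DIMENSION

### 3.1 Calibration and a homogeneous form of the guarantee

Let $\hat P_n$ be the empirical measure. The following statement combines Lemmas 2.1 and 2.4 of [1], as in Section 4.1 of that paper.

**Lemma 3.1 (Calibration, [1]).** *For every $d$ there is $a_d<\infty$ with the following property. For $L\ge e$ and any distribution with finite covariance, with probability at least $1-\delta$ there exists a law $P'$ with mean $\mu$, covariance at most $\Sigma$, and*

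$$nD_{\rm KL}(\hat P_n\|P')\le L+a_d\log L.$$

**Lemma 3.2 (Affine test functions).** *For $r>0$, we have $\|z-\mu\|_\Sigma\le r$ if and only if $g(z)^2\le(1+r^2)\,\mathbb Eg(X)^2$ for every affine function $g$.*

*Proof.* Write $g(x)=t+\langle u,x-\mu\rangle$ and $v=\langle u,z-\mu\rangle$. The inequality becomes

$$(t+v)^2-(1+r^2)t^2\le(1+r^2)\,u^\top\Sigma u.$$

The maximum of the left side over $t$ is $(1+r^2)v^2/r^2$. $\square$

### 3.2 The common point

For $T>0$, define a set of reweightings of the sample,

$$\mathcal W_T=\Big\{p\in(0,\infty)^n:\ \sum_ip(i)\le n,\ \ \sum_i\log p(i)\ge-T\Big\}.$$

Let $\mathcal C(T,r)$ consist of the points $z\in\operatorname{conv}\{X_1,\dots,X_n\}$ such that

$$g(z)^2\le\frac{1+r^2}{n}\sum_ip(i)\,g(X_i)^2\qquad\text{for all }p\in\mathcal W_T\text{ and all affine }g.\tag{4}$$

**Lemma 3.3 (Harmonic barycenter).** *If $K_dT<n$ and $r^2=K_dT/(n-K_dT)$, then $\mathcal C(T,r)$ is nonempty for every sample.*

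*Proof.* **1. Reduction to a weighted sum.** Each constraint in (4) cuts out a compact convex subset of the convex hull. By Helly's theorem, it suffices to satisfy $d+1$ constraints $(p_j,g_j)$, $0\le j\le d$.

If $g_j$ vanishes on the sample, its constraint holds on the whole hull. Otherwise, rescale it so that $n^{-1}\sum_ip_j(i)g_j(X_i)^2=1$. It is now enough to find $z$ in the hull with $\max_jg_j(z)^2\le1+r^2$.

The function $\sum_j\gamma_jg_j(z)^2$ is convex in $z$ and linear in $\gamma$. By the minimax theorem, it suffices to find, for each $\gamma\in\Delta_d$, a point of the hull where this sum is at most $1+r^2$.

**2. Choice of the point.** Put

$$H_i=H_\gamma(p_0(i),\dots,p_d(i)),\qquad h=\frac1n\sum_iH_i,\qquad z=\frac1{nh}\sum_iH_iX_i.$$

Since $g_j$ is affine, $g_j(z)=(nh)^{-1}\sum_iH_ig_j(X_i)$. Cauchy–Schwarz gives $g_j(z)^2\le(nh^2)^{-1}\sum_iH_i^2/p_j(i)$. Therefore

$$\sum_j\gamma_jg_j(z)^2\le\frac1{nh^2}\sum_iH_i^2\sum_j\frac{\gamma_j}{p_j(i)}=\frac1h.$$

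**3. Lower bound on $h$.** Take $b$ from Lemma 2.1. Inequality (3) rearranges to

$$1-H_i\le\sum_j(b_j-\gamma_j)(p_j(i)-1)-\sum_jb_j\log p_j(i).$$

Average over $i$, using $b_j\ge\gamma_j$ and $p_j\in\mathcal W_T$. This gives $1-h\le K_dT/n$, and hence $1/h\le1+r^2$. $\square$

**Proposition 3.4 (Upper bound in fixed dimension).** *Let $L\ge e$ and $T=L+a_d\log L$, and suppose that $K_dT<n$. There is an affine-equivariant Borel estimator such that, for every distribution with finite covariance,*

$$\mathbb P\Big\{\|\hat\mu-\mu\|_\Sigma^2>\frac{K_dT}{n-K_dT}\Big\}\le\delta.$$

*Proof.* Take $r$ as in Lemma 3.3. Let $\hat\mu$ minimize $\|z-\bar X_n\|_{\hat\Sigma_n}^2$ over $\mathcal C(T,r)$, where $\bar X_n$ and $\hat\Sigma_n$ are the empirical mean and covariance. This objective is finite and strictly convex on the affine hull of the sample, so the minimizer exists and is unique.

The construction commutes with invertible affine maps. Its graph is described by a first-order formula in polynomial inequalities, since the logarithmic constraint can be written $\prod_ip(i)\ge e^{-T}$. The estimator is therefore semialgebraic, and hence Borel.

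On the event of Lemma 3.1, put $p(i)=P'(\{X_i\})/\hat P_n(\{X_i\})$. For every measurable $f\ge0$, we have $n^{-1}\sum_ip(i)f(X_i)\le\int f\,dP'$. Also $\sum_i\log p(i)=-nD_{\rm KL}(\hat P_n\|P')\ge-T$. Hence $p\in\mathcal W_T$, and (4) gives

$$g(\hat\mu)^2\le(1+r^2)\int g^2\,dP'\le(1+r^2)\,\mathbb Eg(X)^2$$

for all affine $g$. Lemma 3.2 completes the proof. $\square$

## 4 POLYNOMIAL-TIME ESTIMATION IN GROWING DIMENSION

The constant $a_d$ prevents the use of Proposition 3.4 when $L$ is only slightly larger than $\log d$. We instead remove $q$ layers of about $d$ observations each. Throughout this section, $k,\lambda,q,\ell,m$ are as in Theorem 3.

### 4.1 Peeling by leverage scores

Put $y_i=(1,X_i^\top)^\top$, and write $M_J=\sum_{j\in J}y_jy_j^\top$ for a set of indices $J$. Given a current pool $I$, inverses and determinants are taken on the span of $\{y_i:i\in I\}$. The *leverage* of $i\in I$ relative to a spanning subset $J\subset I$ is $y_i^\top M_J^{-1}y_i$. All ties are resolved by the smallest index.

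---

**Algorithm 1: Affine-equivariant trimmed mean**

**Input:** observations $X_1,\dots,X_n$ and integers $k,q,\ell$.

1. Set $I=\{1,\dots,n\}$.
2. For $a=1,\dots,q$:
   - (a) Set $J=I$. While $|J|>\ell$, delete a member of $J$ of least leverage.
   - (b) While some $i\in I$ has leverage greater than $2k+1$, add it to $J$, and then delete a member of least leverage relative to the enlarged set.
   - (c) Set $J_a=J$ and replace $I$ by $I\setminus J_a$.
3. **Return** $(n-m)^{-1}\sum_{i\in I}X_i$.

---

Leverages are unchanged by any linear map that is injective on the span of the $y_i$. Thus the algorithm is affine-equivariant.

**Lemma 4.1 (Spanning layers).** *Algorithm 1 terminates after $O(n^3)$ operations. Every retained index $i$ satisfies*

$$y_iy_i^\top\preceq(2k+1)M_{J_a}\qquad(1\le a\le q).\tag{5}$$

*Proof.* Let $\rho\le d+1$ be the rank of the pool. The leverages of the members of $J$ sum to $\rho$. A deletion therefore multiplies $\det M_J$ by at least $1-\rho/|J|>0$, so $J$ continues to span. After step (a),

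$$\frac{\det M_J}{\det M_I}\ge\prod_{j=\ell+1}^{|I|}\Big(1-\frac\rho j\Big)=\binom\ell\rho\Big/\binom{|I|}\rho\ge2^{-n}.$$

Members of $J$ have leverage at most one, so step (b) always adds a new index. Since $\ell+1\ge(d+1)(1+1/k)$, each exchange multiplies the determinant by at least

$$(2k+2)\Big(1-\frac{d+1}{\ell+1}\Big)\ge2.$$

Because $\det M_J\le\det M_I$, there are at most $n$ exchanges. The stopping condition gives (5).

Rank-one updates maintain the inverse and all leverages at cost $O(nd)$ per insertion or deletion. With an initial cost of $O(nd^2)$ per layer, the total is $O(qn^2d)$. This is $O(n^3)$ because $qd<n$. $\square$

### 4.2 Proof of Theorem 3

*Proof.* The case $\Sigma=0$ is trivial. Otherwise, standardize the data on their affine support, which leaves the layers unchanged. We may thus assume that $\mu=0$ and that $\Sigma$ is the identity in dimension at most $d$. Put

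$$\Lambda=(2k+1)e^{\lambda+2},\qquad\tau=\Lambda n/q,\qquad t=\log(2/\delta).$$

**1. No large observation survives.** Suppose that $i$ is retained and $\|X_i\|^2>\tau$. Let $u=X_i/\|X_i\|$. Evaluate (5) at the vector $(0,u)$ and multiply over the $q$ disjoint layers:

$$\Big(\frac\tau{2k+1}\Big)^q<\prod_{a=1}^q\sum_{j\in J_a}\langle u,X_j\rangle^2\le\sum_{\substack{S\not\ni i\\|S|=q}}\ \prod_{j\in S}\langle u,X_j\rangle^2.$$

The right side does not involve the layers. Conditionally on $X_i$, its expectation is $\binom{n-1}q\le(en/q)^q$. Also $\mathbb P\{\|X_i\|^2>\tau\}\le d/\tau$. By Markov's inequality and a union bound, the probability that such an $i$ exists is at most

$$\frac{nd}\tau\Big(\frac{en(2k+1)}{q\tau}\Big)^q=\frac{qd}\Lambda e^{-q(\lambda+1)}\le\frac\delta\Lambda\le\frac\delta2.$$

Here we used $qe^{-q}\le1$ and $q\lambda\ge L+\log d$. Outside this event, every retained $X_i$ equals $\tilde X_i:=X_i\mathbf 1\{\|X_i\|^2\le\tau\}$.

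**2. The bias from deleting $m$ observations.** For $c\in\mathbb R$, let $\varphi(x)=\max\{x,-c\}$. Outside the event in Step 1, every unit vector $u$ satisfies

$$(n-m)\langle u,\hat\mu\rangle\le\sum_{i=1}^n\varphi(\langle u,\tilde X_i\rangle)+mc.\tag{6}$$

The function $\varphi(x)=\frac12(x-c+|x+c|)$ is $1$-Lipschitz. Cauchy–Schwarz gives $\mathbb E|\langle u,X_i-\tilde X_i\rangle|\le\sqrt{d/\tau}$. Hence

$$\mathbb E\varphi(\langle u,\tilde X_i\rangle)\le\tfrac12\big(\sqrt{1+c^2}-c\big)+\sqrt{d/\tau}.$$

Choose $c=(n-2m)/(2\sqrt{m(n-m)})$. The expectation of the right side of (6) is then at most

$$\sqrt{m(n-m)}+n\sqrt{d/\tau}.$$

**3. Fluctuations.** Let

$$Z=\sup_{\|u\|=1}\sum_i\big[\varphi(\langle u,\tilde X_i\rangle)-\mathbb E\varphi(\langle u,\tilde X_i\rangle)\big].$$

Symmetrization and the contraction principle [11] give $\mathbb EZ\le2\,\mathbb E\|\sum_i\epsilon_i\tilde X_i\|\le2\sqrt{nd}$, where the $\epsilon_i$ are independent signs.

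We use Bousquet's inequality [3]. For a countable class of centered functions, bounded by $b$ and of variance at most one, it states that with probability at least $1-e^{-t}$,

$$Z\le\mathbb EZ+\sqrt{2t(n+2b\,\mathbb EZ)}+bt/3.$$

The right side is at most $2\,\mathbb EZ+\sqrt{2nt}+4bt/3$. Apply this to a countable dense set of unit vectors, with $b=2\sqrt\tau$. Together with Steps 1 and 2, it shows that with probability at least $1-\delta$,

$$(n-m)\|\hat\mu\|\le\sqrt{m(n-m)}+\sqrt n\Big(\sqrt{qd/\Lambda}+4\sqrt d+\sqrt{2t}+3t\sqrt{\Lambda/q}\Big).$$

**4. The remainder.** We have $m\ge qd$ and $t\le2L\le2q\lambda\le2qk$. The last bracket, divided by $\sqrt m$, is therefore at most

$$\Lambda^{-1/2}+4q^{-1/2}+2\sqrt{k/d}+6k\sqrt{\Lambda/d}.$$

Since $k^6=O(d)$, the quantity $\Lambda$ is within universal factors of $d/k^4$. The sum is thus $O(q^{-1/2}+k^{-1})$. Lemma 4.1 gives the running time. $\square$

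## 5 LOWER BOUNDS AND THE MINIMAX RADIUS

### 5.1 Fixed dimension

**Lemma 5.1 (Change of measure).** *Fix $\eta>0$ and let $L\to\infty$. Let $Q$ and $P$ be laws on a finite set, varying along the sequence, with*

$$D_{\rm KL}(Q\|P)\le(1-\eta)\frac Ln,\qquad\mathbb E_Q\log^2\frac{dQ}{dP}=O\Big(\frac Ln\Big).$$

*Then $\sup\{Q^n(E):P^n(E)\le\delta\}\to0$.*

*Proof.* By Chebyshev's inequality, $\log(dQ^n/dP^n)$ exceeds $(1-\eta/2)L$ with $Q^n$-probability $O(1/L)$. Hence $Q^n(E)\le e^{(1-\eta/2)L}\delta+O(1/L)$. $\square$

**Proposition 5.2 (Coordinates and their sum).** *Fix $d$, and let $L\to\infty$ with $L/n\to0$. Suppose that*

$$\mathbb P\big\{\langle u,\hat\mu-\mu\rangle>r\sqrt{u^\top\Sigma u}\big\}\le\delta$$

*for every finitely supported distribution and each $u\in\{e_1,\dots,e_d,-(e_1+\dots+e_d)\}$. Then $r^2\ge(K_d-o(1))L/n$.*

*Proof.* **1. The laws.** Fix $0<K<K_d$ and $0<\eta<1/2$. Take $\gamma$, $p(a)$ and $w_a$ from Lemma 2.2, and put $s=(1-2\eta)L/n$. Define laws on $\{0,\dots,M\}$ by

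$$Q(a)=sw_a,\qquad P_j(a)=sw_a\,p_j(a)\qquad(1\le a\le M),$$

with the remaining mass at $0$. Put $p_j(0)=P_j(0)/Q(0)=1+O(s)$, so that $p_j=dP_j/dQ$ everywhere. Since $\mathbb E_Qp_j=1$,

$$D_{\rm KL}(Q\|P_j)=\mathbb E_Q\psi(p_j)\le s+O(s^2),\qquad\mathbb E_Q\log^2p_j=O(s).$$

Similarly,

$$h:=\mathbb E_QH_\gamma(p)=1-\mathbb E_QF_\gamma(p)\le1-Ks.$$

**2. The map into $\mathbb R^d$.** Put $g_j(x)=x_j$ for $1\le j\le d$, and $g_0(x)=1-\sum_{j\ge1}x_j$. Send $a$ to the point $x(a)\in\mathbb R^d$ determined by

$$g_j(x(a))=\gamma_j\,\frac{H_\gamma(p(a))}{p_j(a)}\qquad(0\le j\le d).$$

This is consistent because the right sides sum to one. With $v_j=\mathbb E_Q[H_\gamma(p)^2/p_j]$, we have

$$\mathbb E_{P_j}g_j(x)^2=\gamma_j^2v_j,\qquad\sum_j\gamma_jv_j=h.$$

**3. A sample on which all guarantees hold.** By assumption, the event

$$E_j=\Big\{g_j(\hat\mu)>\mathbb E_{P_j}g_j+r\sqrt{\operatorname{Var}_{P_j}g_j}\Big\}$$

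has $P_j^n$-probability at most $\delta$. Lemma 5.1 gives $Q^n(E_j)\to0$ for each $j$. Eventually, therefore, some sample lies outside all $d+1$ events. On that sample, two applications of Cauchy–Schwarz give

$$1=\sum_jg_j(\hat\mu)\le\sqrt{1+r^2}\,\sum_j\gamma_j\sqrt{v_j}\le\sqrt{(1+r^2)h}.$$

Hence $r^2\ge1/h-1\ge Ks$. Let $K\uparrow K_d$ and $\eta\downarrow0$. $\square$

### 5.2 Growing dimension

**Proposition 5.3 (Many depleted atoms).** *Let $d\to\infty$ and $L/\log d\to\infty$. Put $\alpha=dL/(n\log d)$, and suppose that $\limsup\alpha<1$. Then $\mathcal R^2\ge(1-o(1))\,\alpha/(1-\alpha)$.*

*Proof.* Consider estimators that attain radius $r$. We may assume $r^2\le\alpha/(1-\alpha)$, so that $r^2=O(\alpha)$. Fix $0<\eta<1/3$ and put

$$\pi=(1-2\eta)\frac\alpha d,\qquad \xi=\frac1{d\log d}.$$

Then $n\pi=(1-2\eta)L/\log d\to\infty$. Let $Q$ put mass $\pi$ on each of $e_1,\dots,e_d$ and the rest on the origin. Obtain $P_j$ from $Q$ by moving mass $(1-\xi)\pi$ from $e_j$ to the origin.

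Under $P_j$, with probability at least $1-\delta$,

$$\hat\mu_j\le\xi\pi+r\sqrt{\xi\pi}.$$

The right side is $o(\pi)$ because $r^2=O(d\pi)$. Thus eventually $P_j^n\{\hat\mu_j>\eta\pi\}\le\delta$ for all $j$.

Let $N_j$ count the observations equal to $e_j$. Then $dQ^n/dP_j^n\le\xi^{-N_j}$. Splitting at $N_j=(1+\eta)n\pi$ and using Chebyshev's inequality gives

$$Q^n\{\hat\mu_j>\eta\pi\}\le\delta\,\xi^{-(1+\eta)n\pi}+\frac1{\eta^2n\pi}.$$

This tends to zero uniformly in $j$, since eventually $(1+\eta)n\pi\log(1/\xi)\le(1-\eta)L$.

By Markov's inequality, $J=\{j:\hat\mu_j\le\eta\pi\}$ has at least $(1-\eta)d$ elements with $Q^n$-probability tending to one. Choose such a sample on which the guarantee for $Q$ also holds.

Under $Q$, the functional $\sum_{j\in J}x_j$ has mean $a=|J|\pi\ge(1-3\eta)\alpha$ and variance $a(1-a)$. Its estimate is at most $\eta a$. Therefore $r^2\ge(1-\eta)^2a/(1-a)$. Let $\eta\downarrow0$. $\square$

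### 5.3 Proof of Theorem 1

*Proof.* Every subsequence has a further subsequence along which $d$ is constant or tends to infinity. It suffices to treat these two cases.

If $d$ is constant, then $L+a_d\log L\sim L$ and $K_dL/n\to0$. Propositions 3.4 and 5.2 give $\mathcal R^2\sim K_dL/n$.

If $d\to\infty$, Theorem 2 gives $m\sim dL/\log d\sim K_dL$. Since $\limsup K_dL/n<1$, we also have $n-m\sim n-K_dL$ and $n/(n-m)=O(1)$. Both $q$ and $k$ tend to infinity, so Theorem 3 gives the upper bound. Proposition 5.3 gives the lower bound. $\square$

## 6 CONCLUSION

In fixed dimension and at high confidence, heavy tails cost nothing to first order in one direction [12] or in the Euclidean norm [1]. Accuracy in all directions at once costs a factor $K_d/2$ in sample size. This factor exceeds one in every dimension $d\ge2$ and grows like $d/(2\log d)$. It arises because geometric means of densities determine which laws can be confused, while harmonic means determine which laws admit a common estimate.

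Three questions remain open. We have no closed form for $K_d$ when $d\ge2$. Algorithm 1 is proved sharp only as $d\to\infty$, and we do not know an algorithm polynomial in both $n$ and $d$ that attains $K_d$ in each dimension. Finally, when $L=O(\log d)$, Theorem 3 gives the Gaussian order $\sqrt{d/n}$ for $n\ge2m$, but we do not determine the leading constant.

## A PROOF OF THEOREM 2

Lemma 2.1 gives $K_1=2$ and $K_d\le d+1$.

### A.1 Strict monotonicity

Let $\gamma\in\Delta_d$ and $0<\eta\le1/10$. Let $b$ be admissible for $\gamma'=((1-\eta)\gamma,\eta)\in\Delta_{d+1}$. By (2), $F_{\gamma'}(p,1)\ge(1-\eta)F_\gamma(p)$. Hence

$$\sum_{j\le d}b_j\ge(1-\eta)\kappa(\gamma).\tag{7}$$

At the point $(1,\dots,1,\eta)$, we have $F_{\gamma'}\ge1-\eta-1/(2-\eta)\ge1/3$. Since $\psi(\eta)\le\log(1/\eta)$, this gives $b_{d+1}\ge1/(3\log(1/\eta))$. Therefore

$$K_{d+1}\ge(1-\eta)K_d+\frac1{3\log(1/\eta)},$$

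which exceeds $K_d$ for small $\eta$.

For the numerical bound, take $d=1$, $\gamma=(\frac12,\frac12)$ and $\eta=1/20$. Then (7) gives $b_0+b_1\ge1.9$. Evaluating (3) at $(2,2,1/40)$ gives

$$1.497\le0.307\,(b_0+b_1)+2.714\,b_2.$$

It follows that $b_0+b_1+b_2\ge(1.497+2.407\cdot1.9)/2.714>2.23$.

### A.2 Asymptotic lower bound

Put $N=d+1$, take $\gamma$ uniform, and let $\xi=1/(N\log N)$. Let $p$ have $j$th coordinate $\xi$ and all other coordinates equal to one. Then $A_\gamma(p)\ge1-1/N$ and $H_\gamma(p)\le N\xi$. Every admissible $b$ therefore satisfies

$$b_j\ge\frac{1-1/N-1/\log N}{\log(N\log N)}.$$

Summing over $j$ gives the lower bound.

### A.3 Asymptotic upper bound

Fix $0<\eta\le1$ and $0<\xi<1/2$. We first bound $(x-h)^2/x$ for $h\in[0,1]$.

For $x\ge1/2$, we have $(x-1)^2/x\le3\psi(x)$. Indeed, the right side minus the left vanishes at $1$ and has derivative $(1-1/x)(2-1/x)$. Also,

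$$\frac{(x-h)^2}x=(1-h)^2+(1-h^2)(x-1)+h^2\frac{(x-1)^2}x.$$

The middle term is at most $\eta(1-h)^2+2(x-1)^2/(\eta x)$, by the following three cases:

- If $x\le1$, it is nonpositive.
- If $1<x\le2$, use $1-h^2\le2(1-h)$ and Young's inequality.
- If $x>2$, it is at most $x-1\le2(x-1)^2/x$.

Consequently,

$$\frac{(x-h)^2}x\le(1+\eta)(1-h)^2+\frac9\eta\psi(x)\qquad(x\ge1/2).$$

For $x<1/2$, we have $\psi(x)>1/6$, and so

$$\frac{(x-h)^2}x\le x+\frac{h^2}x\le3\psi(x)+\frac{h^2}x.$$

Given $\gamma$ and $p$, put $S=\{j:p_j<1/2\}$ and $Y=\sum_{j\in S}\gamma_j/p_j$. Taking $h=1/(1+Y)$ in (2) yields

$$F_\gamma(p)\le\frac9\eta\sum_j\gamma_j\psi(p_j)+(1+\eta)\frac Y{1+Y}.$$

Distinguishing the cases $p_j\ge\xi$ and $p_j<\xi$ gives

$$\frac Y{1+Y}\le\sum_{j\in S}\min\Big\{1,\frac{\gamma_j}{p_j}\Big\}\le\sum_{j\in S}\Big(\frac{6\gamma_j}\xi+\frac1{\psi(\xi)}\Big)\psi(p_j).$$

This exhibits an admissible vector for every $\gamma$, and shows that

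$$K_d\le\frac9\eta+(1+\eta)\Big(\frac6\xi+\frac{d+1}{\psi(\xi)}\Big).$$

For large $d$, take $\eta=1/\log d$ and $\xi=(\log d)^2/d$. $\square$

## B PROOF OF THEOREM 4

It suffices to use the first two coordinates and set the others to zero. Fix $0<\eta<1/2$ and put

$$s=(1-2\eta)\frac Ln,\qquad\xi=B^{-2},\qquad a=\frac s{\log(1/\xi)}.$$

We use four laws, each with independent coordinates.

- Under $Q$, the first coordinate is uniform on $\{-1,1\}$. The second equals $a^{-1/2}$ with probability $a$ and is zero otherwise.
- Under $P_\pm$, the first coordinate is supported on $\{-1,1\}$ with mean $\pm\sqrt{2s}$. The second is as under $Q$.
- Under $P_0$, the first coordinate is as under $Q$. The second equals $a^{-1/2}$ with probability $\xi a$ and is zero otherwise.

Then

$$D_{\rm KL}(Q\|P_\pm)=-\tfrac12\log(1-2s)=s+O(s^2),\qquad D_{\rm KL}(Q\|P_0)\le s.$$

The three log-likelihood ratios have second moment $O(s)$ under $Q$. By Lemma 5.1, there is eventually a sample on which the Euclidean guarantees for $P_\pm$ and the coordinate guarantee for $P_0$ all hold.

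The covariances of $P_\pm$ have operator norm at most one. Averaging their two guarantees gives

$$2s+(\hat\mu_2-\sqrt a)^2\le(2+\varepsilon+o(1))L/n.$$

Under $P_0$, the second coordinate has mean $\xi\sqrt a$ and variance at most $\xi$. Hence

$$\hat\mu_2\le\xi\sqrt a+\sqrt{B\xi L/n}.$$

Combine these bounds, divide by $\sqrt{L/n}$, pass to the limit, and then let $\eta\downarrow0$. We obtain

$$\frac{1-B^{-2}}{\sqrt{2\log B}}\le\sqrt\varepsilon+B^{-1/2}.$$

For $B\ge100$, this gives $\sqrt{\varepsilon\log B}\ge0.49$, and so $\varepsilon\ge1/(5\log B)$. $\square$
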